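# The trade-off between gain and dwell time for impulsive systems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider impulsive systems in Banach spaces with globally Lipschitz nonlinearities and additive inputs. We ask whether the optimal linear ISS gain must blow up as the dwell time decreases to a positive critical value, and prove that it must if the flow has a certain recurrence property at that value. For exponentially stable linear flows this condition is exact. If it fails at $\theta$, then some Lipschitz jump map gives a system that is exponentially ISS for the dwell time $\theta$ and is not ISS for any smaller one. Recurrence holds above a threshold and fails below it. In Hilbert spaces the jump map can be chosen linear for every $\theta$ strictly below the threshold. For an exponentially stable linear retarded equation with one delay, the threshold equals the delay. For an exponentially stable normal semigroup it is infinite if the frequencies in some vertical strip, together with $[0,1]$, form a Kazhdan set in $\mathbb R$, and it is zero otherwise.

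## 1. Introduction

A system with a stable flow and destabilizing jumps can be input-to-state stable (ISS) if its jumps are far enough apart. Lyapunov conditions of this kind were given in [8] for finite-dimensional systems, and by Dashkovskiy and Mironchenko [4] for semilinear systems in Banach spaces. They were extended in [5], [11]. For linear systems in Banach spaces, Briat, Ferrante and Prieur [3] recently characterized exponential stability under a given minimum dwell time.

In [4, Example 1 and Section 4.2] it is observed that a Lyapunov function admits denser impulses at the price of a larger gain, so that dwell-time and small-gain conditions compete. This observation concerns a chosen Lyapunov function. Our question is whether the trade-off belongs to the system itself:

> For which flows must the optimal ISS gain tend to infinity as the dwell time approaches its critical value, whatever the jump map is?

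If the gain blows up, it warns of the coming loss of stability. If it stays bounded, a fixed margin against inputs coexists with no margin against errors in timing. We call this situation a *cliff*.

Related questions have been studied. The dependence of growth rates on the data of finite-dimensional switched systems with dwell time is discussed in [12]. Infinite-dimensional systems can be sensitive to small delays [6] and to sampling [10]. The results of [3] concern one system and one dwell time. We know of no earlier description of the flows that admit a cliff.

We work with globally Lipschitz systems in which the inputs act additively on the whole state. We first show that there is no cliff at $\theta$ if the flow is *recurrent at $\theta$*. This means that the states reached shortly before time $\theta$ are nearly repeated at time $\theta$ or later, uniformly in the initial state. The proof treats a timing error as an input, an idea familiar from sampled-data control [7].

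Our main results are converses for exponentially stable linear flows. In every Banach space, failure of recurrence at $\theta$ produces a cliff at $\theta$ for some Lipschitz jump map. Hence a single threshold $\theta_{\rm rec}\in[0,\infty]$ separates the dwell times at which cliffs occur from those at which they do not. In every Hilbert space, bounded linear jump maps lead to the same threshold.

We then compute the threshold. Norm continuity of the semigroup excludes cliffs, but it is not necessary. For normal generators the exact condition is arithmetic. It involves Kazhdan sets, which come from the theory of Property (T) and were studied in abelian groups in [1], [2]. For example, the diagonal generator with eigenvalues $-1+i2^n$ admits no cliff. The one with eigenvalues $-1+i(2^n+n)$ admits a cliff at every dwell time.

Section 2 contains the definitions and two lemmas. Section 3 treats a single system, Section 4 draws a consequence for interconnections, and Section 5 lists open questions.

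## 2. Preliminaries

Let $A$ generate a $C_0$-semigroup $e^{tA}$ on a Banach space $X$. Let $f,g:X\to X$ be globally Lipschitz with $f(0)=g(0)=0$, and let $L$ be a Lipschitz constant of $g$. Consider
$$
\begin{cases}
\dot x(t)=Ax(t)+f(x(t))+u_1(t), & t\notin T,\\
x(t)=g(x^-(t))+u_2^-(t), & t\in T.
\end{cases}\tag{2.1}
$$
Here $T=\{t_1<t_2<\dots\}\subset(0,\infty)$, $t_0=0$, and $x^-$ denotes the left limit. The input $u=(u_1,u_2)$ is bounded, piecewise continuous and right-continuous, with norm $\|u\|=\sup_t\max_i\|u_i(t)\|$. Between jumps we use mild solutions.

We write $\Phi_t$ for the flow of $\dot x=Ax+f(x)$. By Gronwall's inequality, its Lipschitz constant is bounded on bounded time intervals.

For $\theta>0$, let $S_\theta$ be the class of sequences with $t_{i+1}-t_i\ge\theta$ for all $i\ge1$. Since $t_1$ is unrestricted, a solution restarted at any time is again a solution for a sequence in $S_\theta$.

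**Definition 1.** The *optimal gain* $\gamma(\theta)\in[0,\infty]$ is the infimum of the numbers $\bar\gamma$ for which there is $\beta\in\mathcal{KL}$ such that
$$
\|x(t)\|\le\beta(\|x(0)\|,t)+\bar\gamma\|u\|,\qquad t\ge0,\tag{2.2}
$$
for all solutions with $T\in S_\theta$. If (2.2) holds with $\beta(r,t)=Ce^{-at}r$ for some $a>0$, the system is *exponentially ISS over $S_\theta$*. The *critical dwell time* is $\theta^*=\inf\{\theta:\gamma(\theta)<\infty\}$.

**Definition 2.** System (2.1) has a *cliff* at $\theta\in(0,\infty)$ if $\theta^*=\theta$ and $\gamma$ is bounded on $(\theta,\infty)$.

The function $\gamma$ is nonincreasing. Thus, if $0<\theta^*<\infty$, either there is a cliff or $\gamma(\theta)\to\infty$ as $\theta\downarrow\theta^*$.

The first lemma is a version of the small-gain argument of [9].

**Lemma 1.** *Suppose there are $\beta\in\mathcal{KL}$, $q\in[0,1)$ and $C>0$ such that all solutions with $T\in S_s$ satisfy*
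$$
\|x(t)\|\le\beta(\|x(0)\|,t)+q\sup_{[0,t]}\|x\|+C\|u\|,\qquad t\ge0.\tag{2.3}
$$
*Then $\gamma(s)\le 2C/(1-q)$.*

*Proof.* Let $\|x(0)\|\le r$, and put $B=\beta(r,0)/(1-q)$ and $b=C\|u\|/(1-q)$. Taking suprema over bounded intervals in (2.3) gives $\|x(t)\|\le B+b$.

Let $\psi(r,t)$ be the supremum of $\max\{0,\|x(\tau)\|-2b\}$ over $\tau\ge t$ and over all such solutions. Then $\psi(r,t)\le B$. Only solutions with $b<B$ contribute, and these are bounded by $2B$.

Given $\varepsilon>0$, choose $H>0$ with $\beta(2B,H)\le(1-q)\varepsilon$. For a contributing solution put $a_m=\sup_{t\ge mH}\|x(t)\|$. Restarting at $mH$ gives $a_{m+1}\le qa_m+(1-q)(\varepsilon+b)$, so $a_m\le 2Bq^m+\varepsilon+b$.

Hence $\psi(r,t)\to0$ as $t\to\infty$. Also, $\psi$ is monotone in each variable, and $\psi(r,0)\to0$ as $r\to0$. Such a function has a $\mathcal{KL}$ majorant. ∎

For the converse results we assume that the flow is linear and exponentially stable:
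$$
f=0,\qquad \|e^{tA}\|\le Me^{-\omega t}\quad(t\ge0),\qquad M\ge1,\ \omega>0.\tag{E}
$$
Then $|x|=\sup_{t\ge0}e^{\omega t}\|e^{tA}x\|$ is a norm, and
$$
\|x\|\le|x|\le M\|x\|,\qquad |e^{tA}x|\le e^{-\omega t}|x|.\tag{2.4}
$$

**Lemma 2.** *Assume (E). Suppose that for some $N\ge1$ all unforced solutions with $T\in S_\theta$ satisfy $\|x(t_N)\|\le\frac12\|x(0)\|$. Then the system is exponentially ISS over $S_\theta$.*

*Proof.* Put $K=M\max\{1,LM\}^N$. Unforced solutions satisfy $\|x(t)\|\le Ke^{-\omega t}\|x(0)\|$ on $[0,t_N]$. A weighted geometric mean of this bound and the hypothesis gives
$$
\|x(t_N)\|\le\tfrac34e^{-at_N}\|x(0)\|
$$
with a fixed $a\in(0,\omega)$. An input changes the solution on $[0,t_N]$ by at most $C\|u\|$, where $C$ depends only on $N,L,M,\omega$. Restarting at $t_N,t_{2N},\dots$ yields $\|x(t_{jN})\|\le e^{-at_{jN}}\|x(0)\|+4C\|u\|$. Therefore
$$
\|x(t)\|\le Ke^{-at}\|x(0)\|+(4K+1)C\|u\|,\qquad t\ge0.\qquad∎
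$$

**Example 1.** On $L^2(0,1)$, let $e^{tA}$ be the right shift with zero inflow, let $f=0$, and let $g(x)(\xi)=2x(1-\xi)$. Since $e^{tA}=0$ for $t\ge1$, Lemma 2 gives $\gamma(1)<\infty$. For $s<1$, the indicator of $(0,1-s)$ is an eigenvector of $ge^{sA}$ with eigenvalue $2$. So there is a cliff at $1$.

## 3. Gain and dwell time for a single impulsive system

**Definition 3.** For $0<s<\theta$ put
$$
\Delta(s,\theta)=\sup_{x\ne0}\ \sup_{s\le r\le\theta}\ \inf_{t\ge\theta}\frac{\|\Phi_tx-\Phi_rx\|}{\|x\|}.
$$
The flow is *recurrent at $\theta$* if $\Delta(s,\theta)\to0$ as $s\uparrow\theta$. We denote by $\theta_{\rm rec}\in[0,\infty]$ the infimum of such $\theta$.

These notions do not involve $g$. The time $t$ may depend on $x$, which makes recurrence weaker than norm continuity. Applying $\Phi_a$ gives
$$
\Delta(s+a,\theta+a)\le\operatorname{Lip}(\Phi_a)\,\Delta(s,\theta),\qquad a\ge0.\tag{3.1}
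$$
So the flow is recurrent at every $\theta>\theta_{\rm rec}$ and at no $\theta<\theta_{\rm rec}$.

**Theorem 1.** *Let $0<s<\theta$ and $\gamma(\theta)<\infty$. If $L\gamma(\theta)\Delta(s,\theta)<1$, then $\gamma(s)<\infty$. Consequently, if $0<\theta^*<\infty$ and the flow is recurrent at $\theta^*$, then $\gamma(\theta)\to\infty$ as $\theta\downarrow\theta^*$.*

*Proof.* Choose $\bar\gamma>\gamma(\theta)$ and $\delta>\Delta(s,\theta)$ with $q=L\bar\gamma\delta<1$, and take $\beta$ from (2.2). By Gronwall's inequality there is $K$ such that, on a jump-free interval of length at most $\theta$, an input changes the solution by at most $K\|u\|$.

Let $x$ be a solution with $T\in S_s$, and fix $t\in[t_k,t_{k+1})$. We build a solution $y$ with impulse times $\{t_i'\}\in S_\theta$ such that $y(t_i')=x(t_i)$ for $0\le i\le k$. For these $i$ put $h_i=t_{i+1}-t_i$.

- If $i=0$ or $h_i\ge\theta$, we keep the interval $[t_i,t_{i+1})$ together with its input $u_1$.
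- Otherwise $s\le h_i<\theta$. We replace the interval by one of length $h_i'\ge\theta$ with $u_1=0$, where $h_i'$ is chosen so that
$$
\|\Phi_{h_i'}x(t_i)-\Phi_{h_i}x(t_i)\|\le\delta\|x(t_i)\|.
$$

For $i<k$, the jump input at $t_{i+1}'$ is defined as $x(t_{i+1})-g(y^-(t_{i+1}'))$. Its norm is at most $(1+LK)\|u\|+L\delta\|x(t_i)\|$. A piecewise constant $u_2$ realizes these values. All remaining input values are set to zero, and all later gaps to $\theta$.

Put $t'=t_k'+t-t_k$. Then $t'\ge t$ and $\|x(t)-y(t')\|\le K\|u\|$. Applying (2.2) to $y$, we obtain (2.3) with $C=K+\bar\gamma(1+LK)$. Lemma 1 gives $\gamma(s)<\infty$.

For the second claim, note that $\gamma(\theta^*-\varepsilon)=\infty$. The first claim and (3.1) give, for small $\varepsilon>0$,
$$
1\le L\gamma(\theta^*+\varepsilon)\,\Delta(\theta^*-\varepsilon,\theta^*+\varepsilon)\le C'\gamma(\theta^*+\varepsilon)\,\Delta(\theta^*-2\varepsilon,\theta^*).\tag{3.2}
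$$
The last factor tends to zero. ∎

**Corollary 1.** *If $t\mapsto e^{tA}$ is norm continuous on $(0,\infty)$, then $\theta_{\rm rec}=0$ for every globally Lipschitz $f$, and there are no cliffs. If the semigroup is analytic, $f=0$ and $0<\theta^*<\infty$, then $\gamma(\theta)\ge c/(\theta-\theta^*)$ for some $c>0$ and all $\theta>\theta^*$ close to $\theta^*$.*

*Proof.* Put $n_h(t)=\|e^{(t+h)A}-e^{tA}\|$ and $d(t)=\|\Phi_{t+h}x-\Phi_tx\|/\|x\|$. For $t,h\in[0,\theta]$, variation of constants gives $d(t)\le n_h(t)+Ch+C\int_0^td$, with $C$ independent of $x$. Hence
$$
d(t)\le n_h(t)+C'\Big(h+\int_0^\theta n_h\Big).
$$
By norm continuity and dominated convergence, the right side tends to zero as $h\to0$, uniformly on $[\theta/2,\theta]$. This proves recurrence at $\theta$.

An analytic semigroup is Lipschitz in norm near $\theta^*$. For $f=0$ this gives $\Delta(\theta^*-2\varepsilon,\theta^*)=O(\varepsilon)$, and (3.2) applies. ∎

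The order $1/(\theta-\theta^*)$ is attained by the scalar system with $A=-1$, $f=0$ and $g(x)=Lx$, $L>1$.

**Remark 1.** If $f=0$ and $g=D$ is a compact linear operator, there is no cliff, whatever the semigroup is. To see this, take $h_i'=\theta$ in the proof of Theorem 1 and use $x(t_i)=Dx^-(t_i)+u_2^-(t_i)$. This replaces $\Delta(s,\theta)$ by $\sup_{s\le r\le\theta}\|(e^{\theta A}-e^{rA})D\|$, and $t\mapsto e^{tA}D$ is norm continuous.

### 3.1. Necessity of recurrence

**Theorem 2.** *Assume (E) and let $\theta>0$. The following are equivalent.*

1. *The flow is not recurrent at $\theta$.*
2. *For some globally Lipschitz $g$, system (2.1) has a cliff at $\theta$.*
3. *There are a globally Lipschitz $g$ and numbers $s_k\in(0,\theta)$ with $s_k\to\theta$ that have two properties. The system is exponentially ISS over $S_\theta$. For each $k$, the unforced system with $T=s_k\mathbb N$ has nonzero periodic solutions of arbitrarily small and arbitrarily large amplitude.*

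*Proof.* Clearly 3 implies 2, and 2 implies 1 by Theorem 1. Assume 1. The statements are invariant under equivalent renorming, so by (2.4) we may assume $\|e^{tA}\|\le e^{-\omega t}$.

There are $\eta>0$, unit vectors $x_k$ and times $s_k<\theta$ with $s_k\to\theta$ such that $y_k=e^{s_kA}x_k$ satisfies
$$
\|y_k-e^{tA}x_k\|\ge4\eta,\qquad t\ge\theta.
$$
Letting $t\to\infty$ gives $4\eta\le\|y_k\|\le1$. We claim that
$$
\|y_k-\lambda e^{tA}x_k\|\ge2\eta,\qquad t\ge\theta,\quad 0\le\lambda\le1.\tag{3.3}
$$
Indeed, $p=e^{tA}x_k$ satisfies $\|p\|\le\|y_k\|$. Thus
$$
(1-\lambda)\|p\|\le\|y_k\|-\lambda\|p\|\le\|y_k-\lambda p\|,
$$
and so $4\eta\le\|y_k-p\|\le2\|y_k-\lambda p\|$.

We place the pairs $(x_k,y_k)$ at different scales. Choose a map $m\mapsto k(m)$ from $\mathbb Z$ to $\mathbb N$ that takes each value at arbitrarily large positive and negative $m$. Put $R_m=\eta^{-m}$ and
$$
g_m(y)=\max\big\{0,\ R_m-\eta^{-1}\|y-R_my_{k(m)}\|\big\}\,x_{k(m)}.
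$$
This map is nonzero exactly on the open ball $B_m$ with centre $R_my_{k(m)}$ and radius $\eta R_m$. We have
$$
B_m\subset\{y:\ 3R_{m-1}<\|y\|<2R_m\},\tag{3.4}
$$
so the balls are disjoint. Hence $g=\sum_mg_m$ is Lipschitz with constant $2/\eta$, and $g(0)=0$.

For $k=k(m)$ we have $g(e^{s_kA}R_mx_k)=R_mx_k$. This gives the periodic solutions.

Now let $x$ be an unforced solution with $T\in S_\theta$. If $x(t_1)=0$, then $x(t_2)=0$. Otherwise $x^-(t_1)\in B_m$ for some $m$. Then $\|x(0)\|>3R_{m-1}$, and $x(t_1)=\lambda R_mx_{k(m)}$ with $\lambda\in(0,1]$.

By (3.3), the point $x^-(t_2)$ is not in $B_m$. Its norm is at most $R_m$, so by (3.4) it lies in no ball of larger index. Therefore
$$
\|x(t_2)\|\le R_{m-1}\le\tfrac13\|x(0)\|,
$$
and Lemma 2 applies. ∎

### 3.2. Linear jumps in Hilbert spaces

A linear map cannot separate scales. It also needs a linear functional to separate a state from the later part of its orbit, and a positive distance alone does not provide one. In Hilbert spaces both difficulties can be overcome, even if the semigroup is not similar to a contraction semigroup.

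**Theorem 3.** *Let $X$ be a Hilbert space, assume (E), and let $0<\theta<\theta_{\rm rec}$. Then there are $D\in L(X)$, $\mu>1$ and $s_k\in(0,\theta)$ with $s_k\to\theta$ such that:*

- *system (2.1) with $g=D$ is exponentially ISS over $S_\theta$;*
- *$\mu$ is an eigenvalue of $De^{s_kA}$ for every $k$.*

In particular, the worst-case exponential growth rate is negative at the dwell time $\theta$ and is at least $(\ln\mu)/\theta$ at every smaller dwell time.

*Proof.* Orbits of $e^{tA}$ and of its adjoint are continuous and tend to zero, so they are relatively compact. Hence, whenever $w_k\rightharpoonup0$,
$$
\sup_{t\ge0}\big(|\langle e^{tA}w_k,z\rangle|+|\langle e^{tA}z,w_k\rangle|\big)\to0\qquad\text{for each }z\in X.\tag{3.5}
$$

*Step 1: choice of states.* Fix $\tau\in(\theta,\theta_{\rm rec})$ and put $\tau'=(\theta+\tau)/2$. Recurrence fails at $\tau$, so there are $\eta>0$, positive numbers $\varepsilon_k\to0$ and unit vectors $x_k$ with
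$$
\|e^{(\tau-\varepsilon_k)A}(e^{hA}-I)x_k\|\ge4\eta,\qquad h\ge\varepsilon_k.
$$
Pass to a subsequence with $x_k\rightharpoonup x$, and put $w_k=(x_k-x)/2$. Then $\|w_k\|\le1$ and $w_k\rightharpoonup0$.

Choose $\delta>0$ with $M\|(e^{hA}-I)x\|\le2\eta$ for $0\le h\le\delta$. We may assume $\varepsilon_k<\min\{\delta,\theta,\tau-\tau'\}$. Then
$$
\|(e^{hA}-I)e^{rA}w_k\|\ge\eta/M,\qquad 0\le r\le\tau',\quad \varepsilon_k\le h\le\delta.
$$
In particular, $\|e^{rA}w_k\|\ge c:=\eta/(M^2+M)$ for $r\le\tau'$.

Take $b>0$ with $Me^{-b\tau'}<ce^{-b\theta}$. The function $r\mapsto e^{-br}\|e^{rA}w_k\|$ then attains its maximum over $[\theta,\infty)$ at some $r_k\le\tau'$. Put
$$
s_k=\theta-\varepsilon_k,\qquad v_k=\frac{e^{(r_k-s_k)A}w_k}{\|e^{r_kA}w_k\|},\qquad y_k=e^{s_kA}v_k.
$$
We have $\|y_k\|=1$ and $\|v_k\|\le M/c$, and $v_k\rightharpoonup0$ by (3.5). Moreover,
$$
\|e^{hA}y_k\|\le e^{bh}\quad(h\ge0),\qquad \|e^{hA}y_k-y_k\|\ge\eta/M^2\quad(\varepsilon_k\le h\le\delta).\tag{3.6}
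$$

*Step 2: separating functionals.* We claim that there are $\rho_1\in(0,1)$ and $\delta_1>0$ such that
$$
|\langle e^{hA}y_k,y_k\rangle|\le\rho_1\qquad\text{whenever }\varepsilon_k\le h\le\delta_1.\tag{3.7}
$$
Suppose not. Then there are indices $k_n$ and times $h_n\ge\varepsilon_{k_n}$ with $h_n\to0$ along which this inner product converges to a number $\zeta$ with $|\zeta|=1$. Expanding the square and using the first bound in (3.6), we get $\|e^{h_nA}y_{k_n}-\zeta y_{k_n}\|\to0$.

Choose an integer $j\ge1$ with $|\zeta^j-1|<\eta/M^2$. Telescoping gives
$$
\|e^{jh_nA}y_{k_n}-\zeta^jy_{k_n}\|\le jM\|e^{h_nA}y_{k_n}-\zeta y_{k_n}\|\to0.
$$
Since $jh_n\in[\varepsilon_{k_n},\delta]$ for large $n$, this contradicts the second bound in (3.6). So (3.7) holds.

For $h\ge\delta_1$ we use the norm (2.4). By the Hahn–Banach theorem there is $a_k\in X$ with $\langle y_k,a_k\rangle=1$ and $|\langle y,a_k\rangle|\le|y|/|y_k|$ for all $y$. It satisfies $\|a_k\|\le M$ and $|\langle e^{hA}y_k,a_k\rangle|\le e^{-\omega h}$.

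Choose $p\in(0,1)$ with $e^{-\omega\delta_1}+pM<1$, and put
$$
z_k=(1-p)a_k+py_k,\qquad \rho=\max\{1-p+p\rho_1,\ e^{-\omega\delta_1}+pM\}<1.
$$
Treating $t-s_k\le\delta_1$ and $t-s_k\ge\delta_1$ separately, we obtain
$$
\langle e^{s_kA}v_k,z_k\rangle=1,\qquad |\langle e^{tA}v_k,z_k\rangle|\le\rho\quad(t\ge\theta).\tag{3.8}
$$

*Step 3: decoupling.* Pass to a subsequence with $z_k\rightharpoonup z$, and put $z_k'=z_k-z$. Fix $\kappa>0$ with $\rho+\kappa<1-\kappa$. Both $v_k$ and $z_k'$ are weakly null. By (3.5) we can select a further subsequence, term by term, such that
$$
\sum_k\sup_{t\ge0}|\langle e^{tA}v_k,z\rangle|+\sum_{j\ne k}\Big(\sup_{t\ge0}|\langle e^{tA}v_k,z_j'\rangle|+|\langle v_k,v_j\rangle|+|\langle z_k',z_j'\rangle|\Big)\le\kappa.\tag{3.9}
$$
The Gram matrices of $(v_k)$ and $(z_k')$ are then bounded on $\ell^2$. Thus
$$
V\xi=\sum_k\xi_kv_k,\qquad Zy=(\langle y,z_j'\rangle)_j
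$$
define bounded operators $V:\ell^2\to X$ and $Z:X\to\ell^2$.

Let $G$ be the matrix whose $k$th column is $Ze^{s_kA}v_k$. The norm of a matrix is at most the sum of the moduli of its entries. So (3.8) and (3.9) give
$$
\|G-I\|\le\kappa,\qquad \|Ze^{tA}V\|\le\rho+\kappa\quad(t\ge\theta).
$$
Choose $\mu>1$ with $q:=\mu(\rho+\kappa)/(1-\kappa)<1$, and define
$$
D=\mu VG^{-1}Z.
$$
By the definition of $G$, we have $De^{s_kA}v_k=\mu v_k$.

On the other hand, $\|\mu G^{-1}Ze^{tA}V\|\le q$ for $t\ge\theta$. Hence unforced solutions with $T\in S_\theta$ satisfy
$$
\|x(t_N)\|\le\|V\|\,q^{N-1}\,\|\mu G^{-1}Z\|\,M\|x(0)\|.
$$
Lemma 2 applies for large $N$. ∎

**Remark 2.** If $\|e^{tA}\|\le1$, it suffices that recurrence fail at $\theta$ itself. In Step 1 one then takes $\tau=\theta$, $r_k=s_k$ and $b=0$.

**Example 2.** Let $\dot z(t)=A_0z(t)+A_1z(t-\tau)$ be exponentially stable, with state space $X=\mathbb R^n\times L^2(-\tau,0;\mathbb R^n)$. We show that $\theta_{\rm rec}=\tau$.

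On bounded intervals of $[0,\infty)$, the equation bounds $\dot z$ in $L^2$ by a multiple of the norm of the initial state. So the semigroup is locally $\frac12$-Hölder in norm on $[\tau,\infty)$. It is therefore recurrent at every $\theta>\tau$.

Now let $0<\varepsilon<\theta\le\tau$. Take the initial state $(0,\varphi)$, where $\varphi$ has unit norm and is supported in $[-\varepsilon,0]$. The fundamental solution is bounded and $\|\varphi\|_{L^1}\le\sqrt\varepsilon$, so $|z(t)|\le C\sqrt\varepsilon$ for all $t\ge0$.

Restrict the history to the window $[-\theta,-\theta+\varepsilon]$. This restriction has norm $1$ at time $\theta-\varepsilon$, and norm at most $C\varepsilon$ at every time $t\ge\theta$. Hence $\Delta(\theta-\varepsilon,\theta)\ge1-C\varepsilon$.

Thus, for Lipschitz jumps acting on the whole state, a cliff at $\theta$ is possible exactly when $\theta\le\tau$. For $\theta<\tau$ the jump can be linear.

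### 3.3. A spectral condition for normal generators

A set $Q\subset\mathbb R$ is a *Kazhdan set* if there is $\eta>0$ with the following property [1, Definition 1.2]. Every strongly continuous unitary representation $\pi$ of $\mathbb R$ that has a unit vector $\xi$ with $\sup_{q\in Q}\|\pi(q)\xi-\xi\|<\eta$ has a nonzero invariant vector.

For a probability measure $\nu$ on $\mathbb R$ put
$$
p_\nu(q)=\Big(\int|e^{iqh}-1|^2\,d\nu(h)\Big)^{1/2}.
$$
By Stone's theorem, $Q$ is a Kazhdan set if and only if there is $\eta>0$ such that $\sup_Qp_\nu<\eta$ implies $\nu(\{0\})>0$. We use only this formulation.

For $\Lambda\subset\mathbb R$ and $0<\varepsilon<\delta$, let
$$
\kappa_\Lambda(\varepsilon,\delta)=\inf\Big\{\sup_{q\in\Lambda}p_\nu(q):\ \nu\text{ is a probability measure on }[\varepsilon,\delta]\Big\},
$$
where an empty supremum is zero.

**Lemma 3.** *The set $\Lambda\cup[0,1]$ is not a Kazhdan set if and only if $\lim_{\varepsilon\downarrow0}\kappa_\Lambda(\varepsilon,\delta)=0$ for every $\delta>0$.*

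*Proof.* A measure on $[\varepsilon,\delta]$ has no atom at $0$ and satisfies $p_\nu\le\delta$ on $[0,1]$. This proves the "if" part.

Conversely, fix $\delta>0$. For any $\eta>0$ there is $\nu$ with $\nu(\{0\})=0$ and $p_\nu<\eta$ on $\Lambda\cup[0,1]$. Replacing $\nu$ by its image under $h\mapsto|h|$ does not change $p_\nu$. We have
$$
2\int\Big(1-\frac{\sin h}{h}\Big)d\nu(h)=\int_0^1p_\nu(q)^2\,dq\le\eta^2.
$$
For small $\eta$ this gives $\nu((\delta,\infty))\le1/4$. Hence $\nu([\varepsilon,\delta])\ge1/2$ for small $\varepsilon$. The normalized restriction of $\nu$ to $[\varepsilon,\delta]$ shows that $\kappa_\Lambda(\varepsilon,\delta)\le\sqrt2\,\eta$. ∎

**Theorem 4.** *Assume (E), and let $A$ be a normal operator on a complex Hilbert space. For $b>0$ put*
$$
\Lambda_b=\{\operatorname{Im}\lambda:\ \lambda\in\sigma(A),\ \operatorname{Re}\lambda\ge-b\}.
$$

1. *If none of the sets $\Lambda_b\cup[0,1]$ is a Kazhdan set, then $\theta_{\rm rec}=0$. No globally Lipschitz jump map produces a cliff.*
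2. *If one of them is a Kazhdan set, then $\theta_{\rm rec}=\infty$. For every $\theta>0$, some bounded linear jump map produces a cliff at $\theta$.*

*Proof.* By Theorems 1 and 3 it suffices to compute $\theta_{\rm rec}$. We use the estimate
$$
|e^{\lambda h}-e^{ih\operatorname{Im}\lambda}|\le b\delta\qquad(-b\le\operatorname{Re}\lambda\le0,\ 0\le h\le\delta).\tag{3.10}
$$
Fix $\theta>0$.

*Part 1.* Let $\varepsilon<\min\{\delta,\theta/2\}$, $r\in[\theta-\varepsilon,\theta]$ and $\|x\|=1$. For a probability measure $\nu$ on $[\varepsilon,\delta]$, the spectral theorem gives
$$
\inf_{t\ge\theta}\|e^{tA}x-e^{rA}x\|^2\le\int\|e^{rA}(e^{hA}-I)x\|^2d\nu(h)\le\sup_{\lambda\in\sigma(A)}e^{2r\operatorname{Re}\lambda}\int|e^{\lambda h}-1|^2d\nu(h).
$$
Splitting the spectrum at $\operatorname{Re}\lambda=-b$ and using (3.10), we find
$$
\Delta(\theta-\varepsilon,\theta)\le\max\big\{2e^{-b\theta/2},\ b\delta+\kappa_{\Lambda_b}(\varepsilon,\delta)\big\}.\tag{3.11}
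$$
Let $\varepsilon\to0$, then $\delta\to0$, then $b\to\infty$. By Lemma 3, the flow is recurrent at $\theta$.

*Part 2.* Let $\Lambda_b\cup[0,1]$ be a Kazhdan set. By Lemma 3 and monotonicity in $\varepsilon$, there are $\eta,\delta>0$ with $\kappa_{\Lambda_b}(\varepsilon,\delta)>2\eta$ for all $\varepsilon<\delta$. This persists when $\delta$ decreases, so we assume $b\delta\le\eta$. Fix $\varepsilon<\min\{\delta,\theta\}$.

We use the Kneser–Fan minimax theorem. It states that $\min\sup F=\sup\min F$ if $F$ is affine in each of two variables ranging over convex sets, and is continuous in the minimizing variable, whose range is compact. Apply it to
$$
F(\nu,m)=\iint|e^{iqh}-1|^2\,d\nu(h)\,dm(q).
$$
Here $\nu$ is a probability measure on $[\varepsilon,\delta]$, and $m$ is a finitely supported probability measure on $\Lambda_b$. We obtain distinct points $\lambda_1,\dots,\lambda_n\in\sigma(A)$ with $\operatorname{Re}\lambda_j\ge-b$, and weights $m_j>0$ with sum $1$, such that
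$$
\sum_jm_j|e^{ih\operatorname{Im}\lambda_j}-1|^2\ge4\eta^2,\qquad\varepsilon\le h\le\delta.
$$
For $h\le\delta$ we use (3.10), and for $h\ge\delta$ we use $\operatorname{Re}\lambda_j\le-\omega$. This gives
$$
\Big(\sum_jm_j|e^{\lambda_jh}-1|^2\Big)^{1/2}\ge c:=\min\{\eta,\ 1-e^{-\omega\delta}\},\qquad h\ge\varepsilon.
$$

Take disjoint discs of radius $\varrho$ about the $\lambda_j$, and unit vectors $\xi_j$ in the corresponding spectral subspaces. The unit vector $x=\sum_j\sqrt{m_j}\,\xi_j$ satisfies
$$
\Big\|e^{tA}x-\sum_j\sqrt{m_j}\,e^{\lambda_jt}\xi_j\Big\|\le\varrho te^{-\omega t}\le\varrho/\omega,\qquad t\ge0.
$$
Letting $\varrho\to0$ gives $\Delta(\theta-\varepsilon,\theta)\ge ce^{-b\theta}$. This bound does not depend on $\varepsilon$, so recurrence fails at $\theta$. ∎

The following test is the real-line form of an observation in [2]. Suppose that every real number lies within distance $R$ of a sum of at most $N$ elements of $\Lambda\cup(-\Lambda)$. Then $\Lambda\cup[0,1]$ is a Kazhdan set.

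Indeed, $p_\nu$ is even and subadditive. If $p_\nu<1/(N+R+1)$ on $\Lambda\cup[0,1]$, then $p_\nu\le1$ on $\mathbb R$. The mean value of $p_\nu^2$ over $\mathbb R$ is $2-2\nu(\{0\})$, so $\nu(\{0\})\ge1/2$.

**Example 3.** Let $a>0$. Consider the damped wave equation $w_{tt}+2aw_t+a^2w=\nabla^2w$ on a bounded domain, with Dirichlet boundary conditions. In the variables $(w,w_t+aw)$ in the complex space $H_0^1\times L^2$, the generator is a skew-adjoint operator minus $aI$. Its frequencies are the positive and negative square roots of the Dirichlet eigenvalues.

Testing with $\varphi(\xi)e^{iq\xi_1}$, where $\varphi\in C_c^\infty$, shows that $q^2$ is within $Cq$ of an eigenvalue for every $q\ge1$. So the frequencies have bounded gaps, and $\theta_{\rm rec}=\infty$.

For the damped Schrödinger equation $w_t=iw_{\xi\xi}-aw$ on $(0,\pi)$ with Dirichlet conditions, the frequencies are $-n^2$. Since $(n+1)^2-n^2=2n+1$, again $\theta_{\rm rec}=\infty$.

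**Example 4.** Let $A=\operatorname{diag}(-1+iq_n)$ on $\ell^2$ and $f=0$. The Kazhdan properties of the two sequences below are known [1], [2].

If $q_n=2^n+n$, then $2q_n-q_{n+1}=n-1$. So there are linear cliffs at all dwell times.

If $q_n=2^n$, let $\nu$ be uniform on $\{2\pi2^{-m}:N<m\le2N\}$. The terms with $m\le n$ do not contribute to $p_\nu(2^n)$, and so
$$
p_\nu(2^n)^2\le\frac1N\sum_{j\ge1}(2\pi2^{-j})^2=\frac{4\pi^2}{3N}.
$$
Use (3.11) with $b=1$. Its first term can be omitted, because there is no spectrum to the left of $-1$. We get $\Delta(\theta-\varepsilon,\theta)=O\big((\ln\frac1\varepsilon)^{-1/2}\big)$.

Hence there is no cliff, although the semigroup is nowhere norm continuous. More precisely, by (3.2) every globally Lipschitz $g$ with $0<\theta^*<\infty$ satisfies
$$
\gamma(\theta^*+\varepsilon)\ge c\sqrt{\ln(1/\varepsilon)}
$$
for some $c>0$ and all small $\varepsilon>0$.

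## 4. Interconnected impulsive systems

Consider $n$ systems of the form (2.1), with optimal gains $\gamma_i$ and common impulse times. Give the product of their state spaces the maximum norm. Couple the systems by setting the $i$th input equal to $F_i(x)+w^i$. Here $w^i$ is an external input, and $F_i$ is globally Lipschitz with $\|F_i(x)\|\le k\|x\|$.

**Proposition 1.** *If all $\gamma_i(\theta)$ are finite and $k\max_i\gamma_i(\theta)<1$, then the interconnection is uniformly ISS over $S_\theta$, with a linear gain.*

*Proof.* The interconnection is again of the form (2.1). Choose $\bar\gamma>\max_i\gamma_i(\theta)$ with $k\bar\gamma<1$. By causality, the estimates (2.2) for the subsystems give (2.3) with $q=k\bar\gamma$. Apply Lemma 1. ∎

Suppose the subsystems are copies of one system with $0<\theta^*<\infty$. If its flow is recurrent at $\theta^*$, the coupling strength admitted by this small-gain condition tends to zero as $\theta\downarrow\theta^*$. The competition observed in [4] then persists even for optimal gains.

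For the systems of Theorems 2 and 3 it disappears at weak coupling. Every coupling with $k<1/\gamma(\theta^*)$ is tolerated at the critical dwell time itself.

## 5. Concluding remarks and open questions

For exponentially stable linear flows, recurrence decides at which dwell times the trade-off between gain and dwell time holds for all Lipschitz jump maps. In Hilbert spaces linear jumps give the same threshold. For normal generators the threshold is determined by the Kazhdan property of the frequencies.

Some cases remain open. Theorem 3 does not settle the value $\theta=\theta_{\rm rec}$ for linear jumps and non-contractive semigroups, and it does not cover linear jumps in general Banach spaces. For nonlinear flows we proved only that recurrence is sufficient. It would also be interesting to find the corresponding conditions for maximal dwell times and for the generalized average dwell-time classes of [4].
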